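# Sharp limits on the stability of excitatory theta neuron networks under weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noiseless mean field theory, uniform excitation stabilizes the asynchronous firing of identical oscillating theta neurons. We determine how far this rule extends to spatial coupling and weak Gaussian noise. Consider symmetric positive semidefinite weights, synaptic decay rate $\beta$, and a stationary state with static gain at most $\mu<1$. Suppose that the active sites have noiseless firing rates in $[r_-,r_+]\subset(0,\infty)$, and that any other sites are a fixed distance below threshold. If $r_+\le 2r_-$ or $\mu\beta\le96\pi r_-$, then for weak enough noise the state has no unstable eigenvalue. For bounded weights this holds uniformly in the number of sites. Whenever both inequalities fail, we construct two populations with uniform excitatory coupling that are Lyapunov stable without noise and Lyapunov unstable at every sufficiently small positive noise strength. The instability also occurs with the Mexican hat weights of Qiu and Chow, on closely spaced sites with suitable inputs.

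## 1 Introduction

A network that holds information in its firing rates needs a stable state of asynchronous activity. The standard model of a neuron near threshold is the theta neuron [2]. In the voltage variable $V=\tan(\theta/2)$, the network studied by Qiu and Chow [1] reads

$$\dot V_j=V_j^2+I_j+u_j+\sqrt D\,\xi_j,\qquad \dot u_j=-\beta u_j+\frac\beta N\sum_k w_{jk}s_k. \tag{1}$$

Here $u_j$ is the synaptic drive, the $\xi_j$ are independent Gaussian white noises, and $s_k$ is the train of times at which $V_k$ passes through infinity.

For uniform weights, equal inputs and $D=0$, Qiu and Chow derived a cubic eigenvalue equation and concluded that excitation is stabilizing and inhibition is destabilizing. They then added noise to regularize the mean field equation, and used the uniform result as a guide to the excited region of a network with Mexican hat coupling. We ask how far these two steps can be taken.

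We consider symmetric positive semidefinite weights, which include both their uniform excitatory weights and their Mexican hat. We assume that the static gain, defined in Section 2, is at most $\mu<1$, and that no site is at threshold. Theorem 1 shows that weak noise produces no unstable eigenvalue if either of the following holds:

- the firing rates of the active sites lie within a factor of two of each other;
- $\mu\beta$ is at most $96\pi$ times the lowest of these rates.

Theorem 2 gives a counterexample whenever both bounds are relaxed, so neither $2$ nor $96\pi$ can be improved. Theorems 3 and 4 show that the instability is nonlinear and that it gives rise to periodic solutions.

The mechanism is a resonance. A noiseless population resonates only at its firing frequency. Noise opens a second resonance at twice that frequency, with width of order $D$ and a height that does not vanish as $D\to0$. A faster population can amplify this resonance.

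Without noise, or with Lorentzian heterogeneity or Cauchy noise, the mean field has exact finite-dimensional reductions [3, 5, 6]. The sign rule was recovered in that setting in [4]. For Gaussian noise the stationary rate is known [7], and the linear response has been computed numerically [8]. Noise-induced oscillations in related theta networks have been found using simulations and truncated Fourier or cumulant expansions [9, 10]. For other integrate-and-fire models, instabilities at harmonics of the firing rate are well known [11, 12], and a spectral theory is developed in [13]. To our knowledge, the uniform response estimate of Lemma 1 and the resulting stability boundary are new.

## 2 Mean field equation and the noiseless case

The mean field equations of [1], written in the voltage variable, are

$$\partial_tP_j+\partial_V\Big[(V^2+I_j+u_j)P_j-\tfrac D2\partial_VP_j\Big]=0,\qquad \dot u_j=-\beta u_j+\beta\sum_kw_{jk}\rho_kr_k. \tag{2}$$

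The weights $\rho_k>0$ sum to one. In [1] they equal $1/N$, and unequal weights describe groups of identical sites. The firing rate $r_j=\lim_{V\to\pm\infty}V^2P_j$ is the flux that leaves at $+\infty$ and returns at $-\infty$.

Let $\mathcal B$ be the space of functions $p$ for which $(1+V^2)p$ is continuous with equal finite limits at $\pm\infty$. Its norm is $\|p\|=\sup(1+V^2)|p|$, which is twice the supremum norm of the phase density. Solutions are continuous in time with values in $\mathcal B$ and satisfy (2) as distributions. Lyapunov stability refers to this norm for $P_j$ and the absolute value for $u_j$.

For a stationary state put $J_j=I_j+u_j$. A site is *active* if $J_j>0$ and *silent* if $J_j<0$. An active site has frequency $\omega_j=2\sqrt{J_j}$. Its noiseless rate is $\omega_j/2\pi$, whose derivative with respect to $J_j$ is $1/(\pi\omega_j)$. The *gain* is the spectral radius of the matrix $\big(w_{jk}\rho_k/(\pi\omega_k)\big)$ restricted to the active sites.

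An *eigenvalue* is a number $\lambda$ for which the linearization of (2) has a nonzero solution proportional to $e^{\lambda t}$, with $\delta P_j\in\mathcal B$ and $\int\delta P_j=0$.

**Proposition 1.** *Let $D=0$ and let $w$ be symmetric positive semidefinite. Consider a stationary state in which all sites are active and the gain is less than one. Suppose that $w$ is positive definite on each set of sites sharing one frequency. Then the state is Lyapunov stable for every $\beta>0$.*

*Proof.* Let $\hat P_j$ solve the same transport equation as $P_j$, starting from the stationary density. It remains Lorentzian [3], with center $\hat V_j$ and half-width $\pi\hat r_j$ satisfying

$$\dot{\hat r}_j=2\hat r_j\hat V_j,\qquad \dot{\hat V}_j=\hat V_j^2+I_j+u_j-\pi^2\hat r_j^2 .$$

The ratio $P_j/\hat P_j$ is constant along characteristics. If it starts within $\epsilon$ of one, it stays there, and $|r_j-\hat r_j|\le\epsilon\hat r_j$ for all time. So $(\hat r,\hat V,u)$ obeys the closed ODE obtained by setting $r=\hat r$, up to a forcing of size $O(\epsilon|\hat r|)$. It suffices to show that the equilibrium of this ODE is exponentially stable.

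Suppose it has a mode with $\operatorname{Re}\lambda\ge0$, and put $x_j=\rho_j\,\delta\hat r_j$. Then

$$\frac{\pi(\lambda^2+\omega_j^2)}{\omega_j\rho_j}x_j=\delta u_j,\qquad (1+\lambda/\beta)\,\delta u=wx,$$

and $x\ne0$. Pairing with $x$ gives a cubic of the form found in [1]:

$$(\lambda+\beta)(m_0\lambda^2+m_1)=\beta m_2,\qquad m_0=\sum_j\frac{\pi|x_j|^2}{\omega_j\rho_j},\quad m_1=\sum_j\frac{\pi\omega_j|x_j|^2}{\rho_j},\quad m_2=x^*wx.$$

The gain condition gives $0\le m_2<m_1$. If $m_2>0$, the Routh–Hurwitz criterion forces $\operatorname{Re}\lambda<0$. If $m_2=0$, then $wx=0$ and $x$ is supported on the sites with $\omega_j^2=-\lambda^2$, which contradicts the last hypothesis. ∎

## 3 Response of a single population

Fix one site with $J\neq0$, and let $D>0$. Rescaling voltage and time by $\sqrt{|J|}$ reduces the drift to $b(V)=V^2\pm1$ and the diffusion coefficient to $\sigma=D/(2|J|^{3/2})$. Below, $c$ and $C$ denote positive constants that may change from line to line.

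### 3.1 The linearized equation

For bounded continuous $f$, the unique bounded solution of $bp-\sigma p'=f$ is

$$Gf(V)=\int_0^\infty e^{-s\left[(V+\sigma s/2)^2\pm1+\sigma^2s^2/12\right]}f(V+\sigma s)\,ds. \tag{3}$$

The bracket is at least $V^2/4\pm1$. Hence $V^2Gf\to f(\pm\infty)$ whenever these limits exist. The stationary density is $P=G1/T$ and its rate is $r=1/T$, where, as in [7],

$$T=\int_0^\infty\sqrt{\pi/s}\;e^{\mp s-\sigma^2s^3/12}\,ds. \tag{4}$$

Exchanging integrals gives $\int Gf=\int mf$, where $m(V)=TP(-V)$.

For continuous $g$ vanishing at $\pm\infty$, consider the problem

$$\lambda p+K'=0,\qquad K=bp-\sigma p'+g,\qquad p\in\mathcal B,\qquad \int p=0, \tag{5}$$

and put $R_\lambda(g)=K(\pm\infty)$. The rate response to an input $e^{\lambda t}$ is $\chi(\lambda)=R_\lambda(P)$.

We solve (5) by integrating down from threshold, as is done numerically in [14]. Let $\mathcal Vf(V)=\int_V^\infty Gf$. Since $|\mathcal Vf(V)|\le\int_V^\infty m|f|$, the operator $\mathcal V^n$ has norm at most $T^n/n!$ on bounded continuous functions. Therefore

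$$\psi=\sum_{n\ge0}\lambda^n\mathcal V^n1,\qquad \Delta=\psi(-\infty)=1+\lambda\int m\psi$$

are entire in $\lambda$. Moreover $\psi(+\infty)=1$, $\psi'=-\lambda G\psi$, and $\sigma\psi''-b\psi'=\lambda\psi$.

From now on $\operatorname{Re}\lambda\ge0$. The differential equation for $\psi$ gives

$$-(|\psi|^2)'=2G\big(\operatorname{Re}\lambda\,|\psi|^2+\sigma|\psi'|^2\big)\ge0.$$

Thus

$$1\le|\psi|\le|\Delta|,\qquad |\Delta|^2-1=2\int m\big(\operatorname{Re}\lambda\,|\psi|^2+\sigma|\psi'|^2\big). \tag{6}$$

In particular $|\Delta|>1$ for $\lambda\ne0$. So $\int m\psi$, which equals $T$ at $\lambda=0$, never vanishes.

The first two equations of (5) are equivalent to

$$p=G(K-g),\qquad K=K(\infty)\psi-\lambda(1-\lambda\mathcal V)^{-1}\mathcal Vg.$$

The coefficient of $K(\infty)$ in $\int p$ is $\int m\psi\neq 0$. Hence (5) has a unique solution, which is holomorphic in $\lambda$ near the closed right half-plane.

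Finally let $q(V)=\psi(-V)/\Delta$. Then $|q|\le1$ and $\sigma q''+bq'=\lambda q$, so $(Kq+\sigma pq')'=gq'$. For $\lambda\ne0$ this yields

$$R_\lambda(g)=\frac{\int gq'}{1-1/\Delta}. \tag{7}$$

### 3.2 Active sites

In the original units define $X=\pi\omega\chi$ and $\gamma=12D/\omega^2$.

**Lemma 1.** *Uniformly for $\omega$ in a compact subset of $(0,\infty)$ and for all $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda\ge0$, as $D\to0$,*

$$X(\lambda)=\frac{\omega^2}{(\lambda+\gamma/4)^2+\omega^2}-\frac1{12}\,\frac{\gamma}{\lambda-2i\omega+\gamma}+O\Big(D+\frac D{|\lambda-i\omega+\gamma/4|}\Big). \tag{8}$$

*Proof.* We use the rescaled units, in which $b=V^2+1$, $\omega=2$ and $\gamma=6\sigma$.

*Step 1: an a priori bound.* We claim that, for $\sigma\le1$,

$$|R_\lambda(g)|\le C\sigma^{-1}\|g'\|_{L^1}. \tag{9}$$

The mean interval $T$ is bounded above and below, and $m\ge c$ on $[-1,1]$. For $|\lambda|$ below a small constant $\lambda_0$, the series for $\psi$ gives $|q-1|\le C|\lambda|$ and $|1-1/\Delta|\ge c|\lambda|$. Since $\int gq'=-\int g'(q-1)$, the claim follows from (7).

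For $|\lambda|\ge\lambda_0$, fix a smooth $\eta\ge0$ supported in $(-1,1)$ with $\int\eta=1$. Then $\lambda\int\eta\psi=-\int(\sigma\eta'+b\eta)\psi'$, and therefore

$$1\le|\psi(0)|\le\Big|\psi(0)-\int\eta\psi\Big|+\Big|\int\eta\psi\Big|\le C\|\psi'\|_{L^2(-1,1)}.$$

By (6), $|\Delta|^2\ge1+c\sigma$, so $|1-1/\Delta|\ge c\sigma$. Now (7) and $|q|\le1$ give (9).

*Step 2: the stationary density.* Let $\zeta=(V+i)/(V-i)$ and $e_n=\zeta^n/(\pi(1+V^2))$. Then $\int e_n=0$ for $n\ne0$, and

$$-(be_n)'=2in\,e_n,\qquad e_n'=-in\,e_n+\tfrac i2(n+1)e_{n+1}+\tfrac i2(n-1)e_{n-1}.$$

Substituting $s=\tau/(1+V^2)$ in (3) gives

$$(1+V^2)G1=\int_0^\infty\exp\Big(-\tau-\frac{\sigma\tau^2V}{(1+V^2)^2}-\frac{\sigma^2\tau^3}{3(1+V^2)^3}\Big)d\tau.$$

The exponent is at most $-\tau/4$, and its coefficients are trigonometric polynomials in $\theta$. So the integral is smooth in $(\sigma,\theta)$ up to $\sigma=0$. Its Taylor expansion gives

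$$P=e_0+\sigma\Big(\tfrac i4e_1-\tfrac i8e_2+\text{c.c.}\Big)+O(\sigma^2),$$

where the remainder has total variation $O(\sigma^2)$. Hence, in $L^1$,

$$-P'=\Big[-\tfrac i2e_1+\sigma\big(-\tfrac5{16}e_1+\tfrac12e_2-\tfrac3{16}e_3\big)\Big]+\text{c.c.}+O(\sigma^2).$$

Put $y_n=\pi R_\lambda\big(\int_V^\infty e_n\big)$. By (9),

$$X(\lambda)=X^+(\lambda)+\overline{X^+(\bar\lambda)}+O(\sigma),\qquad X^+=-\big(i+\tfrac58\sigma\big)y_1+\sigma y_2-\tfrac38\sigma y_3. \tag{10}$$

*Step 3: a recurrence.* For $n\ge1$, the function $p=e_n$ solves (5) with $-g'=(\lambda-2in)e_n-\sigma e_n''$, and its rate is $1/\pi$. With $d_n=\lambda-2in+\frac32n^2\sigma$, this says

$$d_ny_n=1+\sigma\Big[\tfrac{(n+1)(2n+1)}2y_{n+1}+\tfrac{(n-1)(2n-1)}2y_{n-1}-\tfrac{(n+1)(n+2)}4y_{n+2}-\tfrac{(n-1)(n-2)}4y_{n-2}\Big]. \tag{11}$$

These are the coefficients of the Fourier hierarchy in [9], and terms with index $\le0$ drop out. We do not truncate the hierarchy. Instead, (9) gives $\sigma y_n=O(1)$ for $n\le6$, and so $d_ny_n=O(1)$ for $n\le4$.

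Substituting $d_1y_1=1+3\sigma y_2-\frac32\sigma y_3$ into (10) and rearranging gives

$$X^+=-\frac i{d_1}-\frac{\sigma y_2}2+\frac{3\sigma}{2d_1}(d_1-2i)y_2-\frac{3\sigma}{8d_1}(d_1-4i)y_3+O\Big(\frac\sigma{|d_1|}\Big).$$

Since $d_1-2i=d_2+O(\sigma)$ and $d_1-4i=d_3+O(\sigma)$, the third and fourth terms are also $O(\sigma/|d_1|)$.

For $n\ne2$ we have $\max(|d_2|,|d_n|)\ge1$ and $\min(|d_2|,|d_n|)\ge\sigma$. So (11) with $n=2$ gives $\sigma y_2=\sigma/d_2+O(\sigma)$, and

$$X^+=-\frac i{d_1}-\frac\sigma{2d_2}+O\Big(\sigma+\frac\sigma{|d_1|}\Big).$$

For $\operatorname{Im}\lambda\ge0$, the conjugate term in (10) is therefore $i/(\lambda+2i+\frac32\sigma)+O(\sigma)$. Adding the two terms and restoring units proves (8). ∎

### 3.3 Silent sites

**Lemma 2.** *For $J\le-\delta<0$ we have $\chi(\lambda)=O(D)$ as $D\to0$, uniformly in $J$ and in $\operatorname{Re}\lambda\ge0$.*

*Proof.* Rescale to $b=V^2-1$. Laplace's method in (3) and (4) shows that, for small $\sigma$, we have $T\ge e^{1/\sigma}$ and the probability density $m/T$ concentrates at $V=1$. Also $m\ge c$ on $[0,2]$.

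By continuity we may take $\lambda\neq0$. Put $E=2\sigma\int m|\psi'|^2$. Equations (6) and (7) and the Cauchy–Schwarz inequality give

$$|\chi|^2\le\frac E{2\sigma T|\Delta-1|^2},\qquad E\le|\Delta|^2-1-2T\operatorname{Re}\lambda.$$

If $|\Delta-1|\ge\sigma^2$, then $E/|\Delta-1|^2\le1+2\sigma^{-2}$.

Otherwise $E\le3\sigma^2$. Then $\psi$ varies by $O(\sqrt\sigma)$ on $[0,2]$, while $1\le|\psi|\le2$ everywhere. Hence $|\int m\psi|\ge T/2$, that is, $|\lambda|T\le2|\Delta-1|$. The series gives $\Delta=1+\lambda T+O(|\lambda T|^2)$, so $E\le C|\lambda T|^2\le C|\Delta-1|^2$.

In both cases $|\chi|^2\le C\sigma^{-3}e^{-1/\sigma}$. Restoring units multiplies $\chi$ by $|J|^{-1/2}\le\delta^{-1/2}$. ∎

## 4 General coupling

By uniqueness in (5), the eigenvalues with $\operatorname{Re}\lambda\ge0$ are exactly the values for which

$$(1+\lambda/\beta)\,\delta u=w\,\mathrm{diag}\big(\rho_j\chi_j(\lambda)\big)\,\delta u \tag{12}$$

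has a nonzero solution.

**Theorem 1.** *Fix $\beta,\delta,\bar w>0$, $0<\mu<1$ and $0<\omega_-\le\omega_+$. Suppose that*

$$\text{(a)}\quad\omega_+\le2\omega_-\qquad\text{or}\qquad\text{(b)}\quad\mu\beta\le48\,\omega_- .$$

*Then there is $D_0>0$, depending only on these constants, with the following property. Let $0<D<D_0$, and let $w$ be a symmetric positive semidefinite matrix of any size with $w_{jj}\le\bar w$. Consider a stationary state of (2) with gain at most $\mu$, in which each site either is active with $\omega_j\in[\omega_-,\omega_+]$ or has $J_j\le-\delta$. Then there is no eigenvalue with $\operatorname{Re}\lambda\ge0$.*

With $r_\pm=\omega_\pm/2\pi$, these are the conditions in the abstract. The constants $\delta$ and $\bar w$ are needed only if there are silent sites.

*Proof.* Suppose that $\lambda$ is such an eigenvalue. By conjugation we may assume $\nu=\operatorname{Im}\lambda\ge0$. Write $\delta u=w^{1/2}x$, with $x$ a unit vector in the range of $w$. Then (12) gives

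$$1+\lambda/\beta=\sum_j\rho_j\chi_j|\delta u_j|^2.$$

Since $|\delta u_j|^2\le\bar w$, Lemma 2 reduces this to a sum over active sites:

$$1+\frac\lambda\beta=\sum_j\ell_jX_j(\lambda)+O(D),\qquad \ell_j=\frac{\rho_j|\delta u_j|^2}{\pi\omega_j},\qquad\sum_j\ell_j\le\mu. \tag{13}$$

Put $z_j=\lambda-i\omega_j+\gamma_j/4$ and $\tilde z_j=z_j+2i\omega_j$. Lemma 1 reads

$$X_j=f_j+h_j+O\big(D+D/|z_j|\big),\qquad f_j=\frac{\omega_j}2\Big(\frac{-i}{z_j}+\frac i{\tilde z_j}\Big),\qquad h_j=-\frac1{12}\frac{\gamma_j}{\lambda-2i\omega_j+\gamma_j}.$$

For $\operatorname{Re}\lambda\ge0$ we have $\operatorname{Re}h_j\le0$ and $\operatorname{Im}h_j\le1/24$. Also

$$\operatorname{Im}f_j=-\frac{2\omega_j^2\,\nu\operatorname{Re}z_j}{|z_j|^2|\tilde z_j|^2}\le0. \tag{14}$$

If $|z_j|\ge\omega_j/2$, the error in $X_j$ is $O(D)$. Otherwise (14) is at most $-cD/|z_j|^2$, and $CD/|z_j|-cD/|z_j|^2=O(D)$ from above. In both cases

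$$\operatorname{Im}X_j\le\operatorname{Im}h_j+CD. \tag{15}$$

*Locating the eigenvalue.* Choose $0<\nu_0<\omega_-/2$ with $\mu<1-\nu_0^2/\omega_-^2$. If $\nu\le\nu_0$, then $|f_j|\le(1-\nu_0^2/\omega_-^2)^{-1}$, and the real part of (13) is impossible for small $D$.

Thus $\nu>\nu_0$. By (15) and the imaginary part of (13), some site $k$ has $\operatorname{Im}h_k\ge\nu_0/(2\beta)$. The formula for $h_k$ then forces

$$\operatorname{Re}\lambda\le CD,\qquad c_1D\le\nu-2\omega_k\le CD \tag{16}$$

for a constant $c_1>0$.

*Sites slower than the mode.* Call an active site slow if $\nu-\omega_j\ge c_1D$, and fast otherwise. For a slow site, (16) gives $\operatorname{Im}z_j\ge c|z_j|$. So $\operatorname{Re}(-i/z_j)\le-c/|z_j|$, which absorbs the error $CD/|z_j|$. Since $\operatorname{Re}(i/\tilde z_j)\le1/(2\omega_j)$, we obtain

$$\operatorname{Re}X_j\le\tfrac14+CD. \tag{17}$$

Under (a), every active site is slow by (16). The real part of (13) then gives $1\le\mu/4+CD$, a contradiction.

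*Sites faster than the mode.* Now assume (b). For a fast site, $h_j=O(D)$, the numbers $z_j$ and $\tilde z_j$ are bounded, and $|X_j|\le C/|z_j|$. By (14), $\operatorname{Im}X_j\le CD-cD/|z_j|^2$. Hence, for small $D$,

$$\tfrac1{24}-\operatorname{Im}X_j\ge\tfrac1{48}+\frac{cD}{|z_j|^2}\ge c\sqrt D\,|X_j|.$$

For a slow site the left side is at least $-CD$, by (15). Since $\nu>2\omega_-\ge\mu\beta/24$, the imaginary part of (13) gives

$$c\sqrt D\sum_{j\ \mathrm{fast}}\ell_j|X_j|\le\frac\mu{24}-\frac\nu\beta+CD\le CD.$$

Together with (17), the real part of (13) now gives $1\le\mu/4+C\sqrt D$, again a contradiction. ∎

## 5 Uniform coupling

Let $w_{jk}=w_0>0$. A single population with $I>0$ has noiseless gain $u/(2(I+u))<1/2$ and satisfies (a). The conclusion of [1] for excitation therefore survives weak noise, for each $\beta$. Two different inputs are enough to break it.

**Theorem 2.** *Let $0<\mu<1$ and $\omega_->0$, and suppose that $\omega_+>2\omega_-$ and $\mu\beta>48\,\omega_-$. There is a two-site network with uniform coupling $w_0>0$ and a noiseless stationary state with these properties:*

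1. *Its frequencies lie in $(\omega_-,\omega_+)$ and its gain is less than $\mu$.*
2. *It is Lyapunov stable at $D=0$.*
3. *For every sufficiently small $D>0$, with all other parameters fixed, its continuation has an eigenvalue with $\operatorname{Re}\lambda\ge cD$.*

*Proof.* Put $\ell_j=w_0\rho_j/(\pi\omega_j)$. The gain is $\ell_1+\ell_2$, and (12) becomes

$$1+\lambda/\beta=\ell_1X_1(\lambda)+\ell_2X_2(\lambda).$$

Any positive values of $\omega_1,\omega_2,\ell_1,\ell_2$ can be realized. They determine $w_0$ and $\rho_j$, and we set $I_j=\omega_j^2/4-w_0\sum_k\rho_k\omega_k/2\pi$.

By (4), the stationary rate is smooth in $(J,D)$ for $J>0$ and equals $\sqrt J/\pi+O(D^2)$. When the gain is less than one, the implicit function theorem continues the state to $D>0$, and the frequencies change by $O(D^2)$.

Take $\omega_2>2\omega_1$ and write $\lambda=2i\omega_1+\gamma_1s$. By Lemma 1, locally uniformly in $\operatorname{Re}s\ge0$,

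$$X_1\to-\frac13-\frac1{12(1+s)},\qquad X_2\to\frac{\omega_2^2}{\omega_2^2-4\omega_1^2}. \tag{18}$$

The limiting eigenvalue equation is

$$\frac{\ell_1}{12(1+s)}=A-iB,\qquad A=\frac{\ell_2\omega_2^2}{\omega_2^2-4\omega_1^2}-1-\frac{\ell_1}3,\qquad B=\frac{2\omega_1}\beta.$$

Choose $\omega_1\in(\omega_-,\omega_+/2)$ and $\ell_1<\mu$ with $\ell_1\beta>48\omega_1$. Next choose $\omega_2$ slightly above $2\omega_1$, and determine $\ell_2$ from $A=B$. As $\omega_2\downarrow2\omega_1$ we have $\ell_2\downarrow0$, so property 1 can be arranged. Proposition 1 gives property 2.

The limiting equation has the simple root

$$s_0=-1+(1+i)\frac{\ell_1\beta}{48\,\omega_1}, \tag{19}$$

whose real part is positive. Hurwitz's theorem gives an eigenvalue $\lambda=2i\omega_1+\gamma_1s_0+o(D)$, which proves property 3. ∎

For an explicit example, take two populations of equal size and

$$w_0=\frac{16\pi}9,\qquad I_1=-\frac{83}{45},\qquad I_2=\frac{449}{225},\qquad\beta=252. \tag{20}$$

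There is a noiseless state with $u=128/45$, $\omega_1=2$ and $\omega_2=22/5$. Here $\ell_1=4/9$, $\ell_2=20/99$ and $A=B=1/63$. This state is Lyapunov stable, but with noise it has the eigenvalue

$$\lambda=4i+\frac{1+7i}2\,D+o(D).$$

## 6 Mexican hat coupling case

The weights simulated in [1] are

$$w_{jk}=a\,e^{-a|j-k|dz}-e^{-|j-k|dz},\qquad a=2.6 .$$

The underlying kernel has Fourier transform

$$\frac{2(a^2-1)\kappa^2}{(a^2+\kappa^2)(1+\kappa^2)},$$

which is positive for $\kappa\neq0$. So $w$ is positive definite for every $N$ and every $dz>0$. Theorem 1 therefore applies to these weights with $\bar w=1.6$. It covers lattice bumps with silent flanks whenever they satisfy its gain and frequency conditions. Some such condition is needed.

**Corollary.** *Let $N$ be even and $\rho_j=1/N$. For all sufficiently small $dz$, there are inputs $I_j$ and a rate $\beta$ for which the Mexican hat network has a stationary state that is Lyapunov stable at $D=0$, but whose continuation has an eigenvalue with positive real part for every sufficiently small $D>0$.*

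*Proof.* Rescaling time multiplies $w$, $\beta$ and the frequencies by a common factor, so we may rescale (20) to have $w_0=1.6$. Give half of the sites frequency $\omega_1$ and the other half frequency $\omega_2$, and choose the $I_j$ to make this state stationary. As $dz\to0$ the weights tend to $w_0$. The gain is thus less than one for small $dz$, and Proposition 1 applies.

Noise again shifts the frequencies by $O(D^2)$, so (18) holds at every site of the respective half. The determinant of (12), as a function of $s$, therefore has a holomorphic limit on $\operatorname{Re}s>0$ as $D\to0$. This limit is continuous in $dz$, and at $dz=0$ it has a simple zero at $s_0$. Apply Hurwitz's theorem first in $dz$ and then in $D$. ∎

## 7 Analysis of nonlinear effects

We now show that the unstable eigenvalue has consequences for the full equations (2). We need one more estimate, this time at fixed noise.

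**Lemma 3.** *For fixed $J\ne0$ and $D>0$, the solution of (5) satisfies $\|p\|\le C\|g\|$ for all $g\in\mathcal B$ and all $\operatorname{Re}\lambda\ge0$.*

*Proof.* For $|\lambda|\le1$ this follows from the solution formula in Section 3.1. For $|\lambda|\ge1$ put $h=p/P$, and note that $P$ is comparable to $(1+V^2)^{-1}$. Then $K=rh-\sigma Ph'+g$. The function $Q=\operatorname{Re}(\bar hK)-r|h|^2/2$ has equal limits at $\pm\infty$, and

$$Q'=-\sigma P|h'|^2-\operatorname{Re}\lambda\,P|h|^2+\operatorname{Re}(g\bar h').$$

By Cauchy–Schwarz, both $\int P|h'|^2$ and the total variation of $Q$ are at most $C\|g\|^2$.

Direct substitution gives $P|h|^2/2=G\big(Q-\operatorname{Re}(g\bar h)\big)$. Since $G$ is positive and $G1=P/r$, each value of $r|h|^2/2$ is an average of $Q-\operatorname{Re}(g\bar h)$. Hence

$$\sup|h|^2\le|h(0)|^2+C\|g\|^2+C\|g\|\sup|h|.$$

Finally, with $\eta$ as in Lemma 1,

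$$\lambda\int\eta Ph=-r\int\eta h'+\int\eta'(g-\sigma Ph')=O(\|g\|).$$

Together with the bound on $h'$, this gives $|h(0)|\le C\|g\|$, and the lemma follows. ∎

Consider real drives $v(t)=\sum v_\Lambda e^{\Lambda t}$ with absolutely summable coefficients. We use two families of exponents: $\Lambda=m\lambda+n\bar\lambda$, indexed by $m,n\ge0$, with $\operatorname{Re}\lambda>0$ and $t\le0$; and $\Lambda=in\Omega$, indexed by $n\in\mathbb Z$. Each family gives a Banach algebra.

Let $\mathcal K$ apply the solution map $g\mapsto p$ of (5) to each coefficient. It is bounded by Lemma 3. For small $v$, a Neumann series solves $p=\mathcal K\big(v(P+p)\big)$. Then $P+p$ is a positive probability density that solves the Fokker–Planck equation with input $J+v$. Its rate is

$$r[v]=r+\sum_\Lambda\chi(\Lambda)v_\Lambda e^{\Lambda t}+\mathcal N(v), \tag{21}$$

where $\mathcal N$ is analytic and starts at second order. Lemma 3 also shows that $\chi$ is bounded on the closed right half-plane.

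**Theorem 3.** *For every sufficiently small $D>0$, the stationary states in Theorem 2 and the Corollary are Lyapunov unstable.*

*Proof.* We use Lyapunov's series method. The responses are bounded and holomorphic, so (12) has only finitely many roots with $\operatorname{Re}\lambda\ge0$. Choose a root $\lambda$ with largest real part and a null vector $v_0$, taken real if $\lambda$ is real. Seek a perturbation of the drive of the form

$$v=\epsilon\,(v_0e^{\lambda t}+\text{c.c.})+h,$$

where $h$ contains only terms with $m+n\ge2$. The same is then true of $\mathcal N(v)$, and the synaptic equation becomes

$$\big[1+\Lambda/\beta-w\,\mathrm{diag}(\rho_j\chi_j(\Lambda))\big]h_\Lambda=w\,\big(\rho_j\,\mathcal N_j(v_j)_\Lambda\big)_j .$$

Since $\operatorname{Re}\Lambda\ge2\operatorname{Re}\lambda$, the matrices on the left have uniformly bounded inverses. The contraction principle gives a solution $h=O(\epsilon^2)$.

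We have constructed a nonstationary solution of (2) that converges to the stationary state as $t\to-\infty$. This rules out Lyapunov stability. ∎

**Theorem 4.** *Under the hypotheses of Theorem 2, there is a two-site network with uniform excitatory coupling, satisfying properties 1 and 2, for which the following holds. For every sufficiently small $D>0$, equation (2) has a nonconstant periodic solution at values of $(w_0,\beta,I_1,I_2)$ that tend to those of this network as $D\to0$. Its frequency tends to $2\omega_1$.*

*Proof.* Repeat the construction in Theorem 2 with $\ell_1\beta=48\omega_1$ and $\omega_2<4\omega_1$, so that $s_0=i$ in (19). Hold $\rho_j$ and $J_j$ fixed, and put $\Omega=2\omega_1+\gamma_1$ and $Y=\rho_1\chi_1+\rho_2\chi_2$. Define real numbers $\alpha_*,\alpha_*'$ by

$$\alpha_*+i\Omega\alpha_*'=Y(i\Omega).$$

By (18), $\alpha_*\to1/w_0$ and $\alpha_*'\to1/(w_0\beta)$ as $D\to0$. For $n\ge2$, Lemma 1 gives $\operatorname{Re}Y(in\Omega)\le CD$. So for fixed small $D$,

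$$|\alpha_*+in\Omega\alpha_*'-Y(in\Omega)|\ge c|n|\qquad(|n|\ge2).$$

We now follow the usual proof of Hopf's theorem [15], keeping the frequency fixed and varying two parameters. Let $\bar r$ be the time average of $\sum_j\rho_jr_j[v]$. We solve

$$\alpha v+\alpha'\dot v=\sum_j\rho_jr_j[v]-\bar r,\qquad v=\epsilon(\cos\Omega t+h),$$

where $h$ has only harmonics $|n|\ge2$ and $\sum|nh_n|<\infty$. After division by $\epsilon$, the equation is analytic by (21), and it holds at $(\epsilon,\alpha,\alpha',h)=(0,\alpha_*,\alpha_*',0)$. Its derivative in $(\alpha,\alpha',h)$ is invertible there: the two parameters span the first harmonic, and the bound above handles the others.

The implicit function theorem gives solutions for small $\epsilon\ne0$. They solve (2) with coupling $1/\alpha$, decay rate $\alpha/\alpha'$, drive $u=\bar r/\alpha+v$ and inputs $I_j=J_j-\bar r/\alpha$. Taking $\epsilon$ small enough for each $D$ gives the convergence of the parameters. ∎

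## 8 Discussion and future direction

For symmetric positive semidefinite coupling with gain below one, Theorems 1 and 2 identify exactly which bounds on the rates, the gain and $\beta$ guarantee spectral stability under weak noise. Outside those bounds, noise cannot be treated as a harmless regulator, even for uniform excitation.

The Lorentzian firing rate equations [3, 4] cannot detect this effect. Their response has the form $2r/((\lambda+\Gamma)^2+4\pi^2r^2)$ with $\Gamma\ge0$. Its imaginary part is negative in the open first quadrant, so the identity behind (13) excludes a growing oscillation.

Our results concern the mean field equations, and Theorem 1 is a spectral statement. Its threshold $D_0$ is not explicit, and it is not uniform as a site approaches $J=0$. It therefore does not cover the edge of a bump in the continuum limit. The instability needs a synaptic decay rate above about 300 times the lowest firing rate, and we do not claim that it explains the discrepancy at $\beta=3$ reported in [1]. It remains to determine the stability of the periodic solutions, the stability boundary at moderate noise, and the effect of the resonance on the finite $N$ corrections of [1, 16].
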